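\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{thm}{Theorem}
\newtheorem*{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Randomly Aggregated Least Squares,\\ One Equation at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector $\theta^*\in\mathbb{R}^D$ is observed through $N$ noisy equations
$$y=X\theta^*+\omega,$$
with $X$ and $\omega$ Gaussian. How much noise survives if we solve $m$ random subsystems of $n<0.9D$ equations and average the solutions? Lindenbaum and Steinerberger bounded it by a multiple of $n/\sqrt{N(D-2)}+n/D$, letting $m\to\infty$ in their proof. We give a short proof that uses only orthogonal projection, the Cauchy--Schwarz inequality and the $\chi$ distribution. It has an explicit constant and applies as soon as $m\geq\min(N,D)/n$. Up to constants, this is the entire range of $m$ in which the bound is true.
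\end{abstract}

\section{Introduction}

Support recovery is the task of locating the nonzero entries of a sparse vector from a few noisy linear measurements. Standard tools include the LASSO \cite{lasso} and Orthogonal Matching Pursuit \cite{omp}. Lindenbaum and Steinerberger \cite{rawls} introduced another one, RAWLS, which averages least squares solutions of random subsystems. Their main theorem controls the effect of the noise on this average.

The proof in \cite{rawls} treats the rows of a subsystem as nearly orthogonal and writes each solution as an approximation plus a remainder. The remainder is estimated through the inner products between rows, a frame inequality and Silverstein's limit theorem for the smallest singular value \cite{silver}. A second computation averages the approximations. A sequel \cite{rls} finds the asymptotic error of a single subsystem from the Marchenko--Pastur law. The average is also known as subagged ridgeless regression, and its limiting risk in proportional dimensions has been computed with random matrix theory \cite{patil,wu}.

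The closest finite-dimensional result that we know is due to LeJeune, Javadi and Baraniuk \cite[Lemma 3.3]{lejeune}. They evaluate exactly the expected inner product between the pseudoinverses of two overlapping Gaussian submatrices. Their subsystems are overdetermined, but after transposition their formula implies our second moment estimate \eqref{eq:second}. For $m=\infty$, that estimate also follows from the mean of the inverse Wishart distribution and Hoeffding's variance inequality for $U$-statistics \cite{hoeffding}; see \cite{madiman} for general families of subsets and \cite{su} for subagging. We therefore make no claim to \eqref{eq:second} as a new fact.

Our contribution is a direct proof of the theorem of \cite{rawls}. It has no remainder term and no singular values. It never evaluates the correlation between two subsystems, and it needs no theory of $U$-statistics. Its one geometric ingredient is classical: the length of a dual basis vector is the reciprocal of the distance from a row to the span of the others. This is the fact behind the negative second moment identity of Tao and Vu \cite[Lemma A.4]{taovu}.

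Section 2 explains the argument and states the result, and Section 3 contains the whole proof. Section 4, which the proof does not use, shows that the condition on $m$ cannot be dropped.

\section{The Idea and the Main Result}

\subsection{The Idea.}
The error is presented as a sum over subsets. These overlap, so the summands are correlated. But the error is also linear in the noise, so we may sum over equations instead and write it as
$$\omega_1v_1+\dots+\omega_Nv_N,$$
where the vectors $v_a$ do not involve $\omega$. These summands are uncorrelated, however the subsets overlap. Each $v_a$ is made up of dual basis vectors whose lengths have a known distribution, and Cauchy--Schwarz is enough to bound it.

\subsection{The Result.}
Throughout, $D\geq3$, $1\leq n\leq N$ and $n<D$. All entries of $X\in\mathbb{R}^{N\times D}$ and $\omega\in\mathbb{R}^N$ are independent $\mathcal{N}(0,1)$ variables, $y=X\theta^*+\omega$, and $\|\cdot\|$ is the Euclidean norm. The rows of $X$ are $g_1,\dots,g_N$.

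For an $n$-element set $A\subset\{1,\dots,N\}$, let $\pi_A$ be the orthogonal projection onto $V_A=\operatorname{span}\{g_a:a\in A\}$. Let $\widehat\theta_A$ be the least squares solution of smallest norm of the equations $\langle g_a,\theta\rangle=y_a$, $a\in A$. The error associated with a list $A_1,\dots,A_m$ of such sets is
$$r_m=\frac1m\sum_{i=1}^m\widehat\theta_{A_i}-\frac1m\sum_{i=1}^m\pi_{A_i}\theta^*.$$
RAWLS draws the sets uniformly, independently of each other and of $(X,\omega)$. By the law of large numbers, $r_m$ then converges almost surely to the error $r_\infty$ of the list that contains every $n$-element set once. The symbol $\E$ averages over all randomness, while $\E_{X,\omega}$ keeps the list fixed. The two agree for $r_\infty$.

\begin{thm}
Let $\theta^*\in\mathbb{R}^D$ be arbitrary and let $n<0.9D$. For $m=\infty$, and for every finite $m\geq\min(N,D)/n$, the error of RAWLS satisfies
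\begin{equation}\label{eq:main}
\E\|r_m\|\leq 9\left(\frac{n}{\sqrt N\sqrt{D-2}}+\frac nD\right).
\end{equation}
Moreover, for all $n\leq D-2$ and all $1\leq m\leq\infty$,
\begin{equation}\label{eq:second}
\E\|r_m\|^2\leq\frac1{D-n-1}\left(\frac{n^2}N+\frac nm\right).
\end{equation}
\end{thm}

We add three comments.
\begin{enumerate}
\item Inequality \eqref{eq:main} is the theorem of \cite{rawls}, with an explicit constant. The statement there leaves $m$ unspecified, and the proof takes $m\to\infty$ (see \cite[\S4.3]{rawls}). Some condition on $m$ is needed: for $m=n=1$ and $N=D$, the error $|\omega_a|/\|g_a\|$ has mean of order $D^{-1/2}$, while the right-hand side has order $D^{-1}$.

\item If also $n\leq D-2$ and $m\geq N/n$, then \eqref{eq:second} shows that the term $n/D$ in \eqref{eq:main} can be omitted. After rescaling by $D/n$, the bound $\sqrt{D/N}+1$ of \cite{rawls} becomes $\sqrt{D/N}$, up to a constant.

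\item It is suggested in \cite[\S2.2]{rawls} that deterministic subsets should work if they use the equations evenly. Lemma \ref{lem:many} confirms this. For example, when $n$ divides $N$, one partition into $N/n$ blocks obeys the same bound as $r_\infty$.
\end{enumerate}

\subsection{Open Problems.}
The Theorem concerns the noise alone. It does not answer the question in \cite{rawls} of when the peeling algorithm built on RAWLS finds the support. One may also ask for an equally short treatment of matrices with random $\pm1$ entries, whose rows are linearly dependent with positive probability.

\section{Proof of the Theorem}

\subsection{Setup.}
Almost surely, any $n$ rows of $X$ are linearly independent, and we work on this event. Let $\chi_d$ denote the length of a standard Gaussian vector in $\mathbb{R}^d$. Polar coordinates and one integration by parts give
\begin{equation}\label{eq:chi}
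\E\,\chi_d^{-2}=\frac{\int_0^\infty t^{d-3}e^{-t^2/2}\,dt}{\int_0^\infty t^{d-1}e^{-t^2/2}\,dt}=\frac1{d-2}\qquad(d\geq3).
\end{equation}

\subsection{A Single Projection.}
For $a\in A$, let $h_{A,a}$ be the component of $g_a$ orthogonal to the other rows indexed by $A$, and set
$$u_{A,a}=\frac{h_{A,a}}{\|h_{A,a}\|^2}.$$

\begin{lemma}\label{lem:one}
We have
$$\widehat\theta_A=\pi_A\theta^*+\sum_{a\in A}\omega_au_{A,a},$$
and each $\|u_{A,a}\|$ is distributed as $1/\chi_{D-n+1}$.
\end{lemma}

\begin{proof}
By construction, $u_{A,a}$ lies in $V_A$, has inner product $1$ with $g_a$, and is orthogonal to $g_b$ for $b\in A\setminus\{a\}$. Hence the right-hand side lies in $V_A$, and its inner product with $g_b$ is $\langle g_b,\theta^*\rangle+\omega_b=y_b$ for every $b\in A$. So it solves the subsystem. Any other solution differs from it by a vector orthogonal to $V_A$ and is therefore longer.

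Given the other $n-1$ rows, $h_{A,a}$ is the projection of a standard Gaussian vector onto a fixed subspace of dimension $D-n+1$. Thus $1/\|u_{A,a}\|=\|h_{A,a}\|$ is distributed as $\chi_{D-n+1}$.
\end{proof}

\subsection{Multiple Projections.}
For a list $A_1,\dots,A_m$, let $p_a=\#\{i:a\in A_i\}/m$ be the fraction of its sets that contain $a$.

\begin{lemma}\label{lem:many}
If $n\leq D-2$, then every fixed list satisfies
$$\E_{X,\omega}\|r_m\|^2\leq\frac1{D-n-1}\sum_{a=1}^Np_a^2.$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:one} and collect the coefficient of each $\omega_a$:
\begin{equation}\label{eq:regroup}
r_m=\sum_{a=1}^N\omega_av_a,\qquad v_a=\frac1m\sum_{i:\,a\in A_i}u_{A_i,a}.
\end{equation}
The sum defining $v_a$ has $mp_a$ terms. Each has mean square length $1/(D-n-1)$, by Lemma \ref{lem:one} and \eqref{eq:chi}. Cauchy--Schwarz therefore gives
$$\E_X\|v_a\|^2\leq\frac{mp_a}{m^2}\sum_{i:\,a\in A_i}\E_X\|u_{A_i,a}\|^2=\frac{p_a^2}{D-n-1}.$$
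The $v_a$ depend only on $X$, and $\E\,\omega_a\omega_b=\delta_{ab}$, so $\E_{X,\omega}\|r_m\|^2=\sum_a\E_X\|v_a\|^2$.
\end{proof}

\begin{proof}[Proof of the Theorem]
The list defining $r_\infty$ has $p_a=n/N$ for all $a$. For finite $m$, the count $mp_a$ is binomial with parameters $m$ and $n/N$, so
$$\E\,p_a^2\leq\frac{n^2}{N^2}+\frac{n}{mN}.$$
In both cases Lemma \ref{lem:many} gives \eqref{eq:second}.

Now assume the hypotheses of \eqref{eq:main}. If $n\leq D-2$, then $D-n-1\geq(D-n)/2>D/20$. Since $n/m\leq n^2/N+n^2/D$, inequality \eqref{eq:second} yields
$$(\E\|r_m\|)^2\leq\E\|r_m\|^2\leq 40\left(\frac{n^2}{ND}+\frac{n^2}{D^2}\right),$$
which implies \eqref{eq:main}. If $n=D-1$, then $n<0.9D$ forces $D\leq9$. Here we use $\E|\omega_1|=\sqrt{2/\pi}$ and $\E\,\chi_2^{-1}=\int_0^\infty e^{-t^2/2}\,dt=\sqrt{\pi/2}$. By Lemma \ref{lem:one} and the triangle inequality,
\[
\E\|r_m\|\leq n\,\E|\omega_1|\,\E\,\chi_2^{-1}=n\leq\frac{9n}{D}.\qedhere
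\]
\end{proof}

\section{The Number of Subsets}

Formula \eqref{eq:regroup} also gives a matching lower bound.

\begin{prop}
Every fixed list of $m$ sets of size $n$ satisfies
$$\E_{X,\omega}\|r_m\|\geq\sqrt{\frac2{\pi D}}\left(\sum_{a=1}^Np_a^2\right)^{1/2}\geq\sqrt{\frac2{\pi D}}\,\max\left(\frac n{\sqrt N},\sqrt{\frac nm}\right).$$
\end{prop}

\begin{proof}
We use Jensen's inequality $\E\|Z\|\geq\|\E Z\|$ twice. Given $X$, the coordinates of $r_m$ are centered Gaussians whose variances add up to $\sum_a\|v_a\|^2$. First condition on $X$ and let $Z$ be the vector of their absolute values. Then let $Z=(\|v_a\|)_{a=1}^N$. This gives
$$\E_{X,\omega}\|r_m\|\geq\sqrt{\frac2\pi}\;\E_X\Big(\sum_a\|v_a\|^2\Big)^{1/2}\geq\sqrt{\frac2\pi}\,\Big(\sum_a(\E_X\|v_a\|)^2\Big)^{1/2}.$$
Since $\langle g_a,v_a\rangle=p_a$, we have $\|v_a\|\geq p_a/\|g_a\|$. As $\E\|g_a\|^2=D$ and $t\mapsto t^{-1/2}$ is convex, $\E_X\|v_a\|\geq p_a/\sqrt D$. This proves the first inequality.

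For the second, note that $\sum_ap_a=n$. Cauchy--Schwarz gives $\sum_ap_a^2\geq n^2/N$. Each nonzero $p_a$ is at least $1/m$, which gives $\sum_ap_a^2\geq n/m$.
\end{proof}

\textit{Remark.} Suppose that \eqref{eq:main} holds for some finite $m$ with a constant $C$ in place of $9$. Since $D-2\geq D/3$, the Proposition implies
$$\sqrt{\frac{2n}{\pi mD}}\leq\frac{C(1+\sqrt3)\,n}{\sqrt{D\min(N,D)}},\qquad\text{and hence}\qquad m\geq\frac{\min(N,D)}{12\,C^2\,n}.$$
Conversely, if $n<0.9D$ and $m\geq c\min(N,D)/n$ with $0<c\leq1$, then the proof in Section 3 gives \eqref{eq:main} with constant $9/\sqrt c$. That proof therefore covers every regime in which the bound of \cite{rawls} holds with a uniform constant.

\end{document}
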